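\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\lb}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\ov}{\overline}

\title{The gain of pulsed control for growth-fragmentation processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\dot x=(G+\al(t)F)x$ for polymers with $n$ possible sizes. The matrix $G$ describes growth by one unit, $F$ is a binary fragmentation in which every splitting has a positive rate, and $\al(t)\in[0,A]$. We ask by which factor the optimal growth rate $\lb_{HJ}$ can exceed the best rate $\lb_P^*$ given by a constant control.
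We compute both rates explicitly, up to multiplicative constants which depend only on $F$.
For $n=3$ the supremum of $\lb_{HJ}/\lb_P^*$ over all parameters is exactly $2$. For $n=4$ the ratio is bounded for each $F$, but not uniformly in $F$. For $n\geq5$ and every $F$, it is unbounded as $A$ and the polymerization rates vary. It is at most of order $(\tau_{\max}/\lb_P^*)^{1/5}$, where $\tau_{\max}$ is the largest polymerization rate, and on-off controls show that the exponent $1/5$ is sharp.
\end{abstract}

\section{Introduction}

We compare constant and time-dependent controls, over long times, for the linear system
\begin{equation}\label{eq:syst}
\dot x(t)=(G+\al(t)F)\,x(t)\,,\qquad x(0)\in(\R_+)^n\setminus\{0\}\,.
\end{equation}
Here $n\geq2$, and $x_j$ is the quantity of polymers of size $j$. The matrix $G$ turns a polymer of size $j$ into one of size $j+1$ at rate $\tau_j$, and $F$ breaks polymers into two pieces (see {\bf (H1)-(H2)} below). The control $\al$ is measurable with values in $[0,A]$, where $0<A<+\infty$.

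Following Calvez and Gabriel \cite{CG}, we attach three eigenvalues to \eqref{eq:syst}. Let $R_\al(T)$ be the resolvent between times $0$ and $T$. A constant control has a Perron eigenvalue $\lb_P(\al)$. A $T$-periodic control has a Floquet eigenvalue $\lb_F(\al)$, such that $e^{\lb_F(\al)T}$ is the spectral radius of $R_\al(T)$. The optimal growth rate is
\[
\lb_{HJ}=\lim_{T\to+\infty}\frac1T\log\,\sup_\al\|R_\al(T)\|_1\,.
\]
The limit exists by submultiplicativity. As $e^{G+AF}$ has positive entries, $\lb_{HJ}$ is also the growth rate of the best final mass $\sup_\al\la m,x(T)\ra$, where $m=(1\;2\cdots n)^T$, for every initial datum. This is the ergodic Hamilton-Jacobi constant of \cite{CG}. We set
\[
\lb_P^*=\max_{\al\in[0,A]}\lb_P(\al)\,,\qquad \Gamma=\frac{\lb_{HJ}}{\lb_P^*}\geq1\,,
\]
and call $\Gamma$ the \emph{gain}. It is the factor by which a time-dependent control can shorten the time needed for a large amplification.

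Our question is how large the gain can be, and how this depends on the number of sizes. Under {\bf (H1)-(H2)} the answer is the following.
\begin{itemize}
\item For $n=3$ we always have $\Gamma\leq2$, and the constant $2$ cannot be lowered (Theorem~\ref{th:three}).
\item For $n=4$ the gain is bounded by a constant which depends only on $F$, and no bound holds for all $F$ (Corollary~\ref{cor:gain} and Proposition~\ref{prop:four}).
\item For $n\geq5$ and every $F$, the gain is unbounded as $\tau$ and $A$ vary. With $\tau_{\max}=\max_j\tau_j$,
\begin{equation}\label{eq:law}
\Gamma\leq C(F)\,\min\left\{\Big(\frac{\tau_{\max}}{\lb_P^*}\Big)^{1/5},\ \Big(\frac{A}{\lb_P^*}\Big)^{1/3}\right\},
\end{equation}
and both exponents are sharp (Corollary~\ref{cor:gain}).
\end{itemize}
Corollary~\ref{cor:gain} follows from our main result, Theorem~\ref{th:main}. It gives formulas for $\lb_P^*$ and $\lb_{HJ}$ which hold for all $\tau$ and $A$, up to factors depending only on $F$.

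\subsubsection*{Motivations and an example with five sizes}

System \eqref{eq:syst} is a finite, linear version of the prion model of \cite{Masel}. It is used in \cite{CG} to describe Protein Misfolding Cyclic Amplification (PMCA) \cite{Soto}, with $\al$ the intensity of sonication. In the laboratory, sonication alternates with incubation. Whether such a periodic control can do better than the best constant one was asked in \cite{CDG}.

For three sizes, the simulations of \cite{CG} gave $\Gamma=1$ within numerical error. Calvez, Gabriel and Gaubert \cite{CGG} then constructed the Hamilton-Jacobi eigenelements in any dimension. They reported further tests suggesting that $\Gamma=1$ for all parameters of the three-size model. Theorem~\ref{th:three} shows that this equality can fail, and by exactly how much.

For general families of Metzler matrices, a constant control is optimal in dimension two \cite{GSM,CGG}, but not always in dimension three \cite{FMC,CGG}. Those counterexamples are not growth-fragmentation systems. Coron, Gabriel and Shang \cite{CGS} explain the appearance of oscillating controls in a PMCA model with a nonlinear dependence on the control. The benefit there comes from convexifying the set of matrices, which is already convex in \eqref{eq:syst}. A geometric study of PMCA is carried out in \cite{Chyba}. Finally, the works \cite{CGL,Gabriel} compare a Floquet eigenvalue with the Perron eigenvalue of the averaged coefficients, rather than with the best Perron eigenvalue. We do not know of earlier two-sided estimates of the gain for \eqref{eq:syst}.

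\medskip

The following example shows where a large gain comes from. Take $n=5$ and $\tau=(1,1,v,v)$, and let every bond break at rate $\al$:
\begin{equation}\label{eq:example}
G=\begin{pmatrix}-1&0&0&0&0\\1&-1&0&0&0\\0&1&-v&0&0\\0&0&v&-v&0\\0&0&0&v&0\end{pmatrix},\qquad
F=\begin{pmatrix}0&2&2&2&2\\0&-1&2&2&2\\0&0&-2&2&2\\0&0&0&-3&2\\0&0&0&0&-4\end{pmatrix}.
\end{equation}
The vector $\psi=(1,5,3\al,3\al,3\al)^T$ satisfies $(G+\al F)^T\psi\leq4\psi$. Hence $\lb_P(\al)\leq4$ for all $\al$ and $v$. Nevertheless, $\lb_{HJ}$ is of order $v^{1/5}$ when $v\geq 1$ and $A\geq v^{3/5}$.

Here is the heuristic reason. A polymer of size $5$ which breaks leaves exactly one piece of size at least $3$, and this piece is repaired in a time $1/v$. Under sonication of intensity $\al\ll v$, the large polymers thus emit small pieces at a rate of order $\al$, while they are lost only at a rate of order $\al^2/v$. If sonication never stops, the small pieces are of little use, because the dimers are broken before they can grow. A pulse of duration $T$ with $\al^2T=v$ stores about $\sqrt{vT}$ small pieces per large polymer. A pause of duration $T$ then turns a fraction of order $T^2$ of them into large polymers. The population doubles once $\sqrt{vT}\,T^2$ is large, that is, for $T$ of order $v^{-1/5}$.

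\subsubsection*{Main assumptions}

We define the matrices through the action of their transposes on a vector $\psi\in\R^n$.
\begin{description}
\item[(H1)] There are rates $\tau_1,\dots,\tau_{n-1}>0$ such that
\[(G^T\psi)_j=\tau_j(\psi_{j+1}-\psi_j)\quad\text{for }j<n\,,\qquad (G^T\psi)_n=0\,.\]
\item[(H2)] There are rates $b_{ij}>0$, for $1\leq i<j\leq n$, such that
\[(F^T\psi)_j=\sum_{i=1}^{j-1}b_{ij}\,(\psi_i+\psi_{j-i}-\psi_j)\,.\]
\end{description}
Thus $b_{ij}$ is the breakage rate of the $i$-th bond in a polymer of size $j$. We write $\beta_j=\sum_ib_{ij}$ and $\beta=\max_j\beta_j$. The matrix $F$ is upper triangular with $m^TF=0$, and $G+\al F$ is irreducible for $\al>0$. For $n=3$ we recover exactly the running example of \cite{CG}.

Inequalities between vectors are componentwise, and $(\delta^j)$ is the canonical basis. We often use the following consequence of the Perron-Frobenius theorem. If $\al>0$, and if $y\geq0$, $y\neq 0$, satisfies $(G+\al F)y\geq\mu y$ or $(G+\al F)^Ty\geq\mu y$, then $\lb_P(\al)\geq\mu$. The reverse inequality for $y$ gives $\lb_P(\al)\leq\mu$.

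\bigskip

Section~\ref{sec:three} reduces the problem to periodic controls and treats three sizes. Section~\ref{sec:main} contains the formulas for any number of sizes and their consequences. In Section~\ref{sec:disc} we examine the role of the assumptions.

\section{Comparing Perron and Floquet eigenvalues}\label{sec:three}

A \emph{Floquet solution with exponent $\lb$} is a positive solution $x$ of \eqref{eq:syst} on $\R$, such that $\al(t)$ and $e^{-\lb t}x(t)$ are periodic with a common period. Then $\lb=\lb_F(\al)$, and $\lb>0$ because $\la m,x\ra$ is increasing. The next lemma is an elementary case of the Berger-Wang formula \cite{BW}.

\begin{lemma}\label{lem:floquet}
For any $n$, the number $\lb_{HJ}$ is the supremum of the exponents of Floquet solutions.
\end{lemma}

\begin{proof}
Let $\ell$ be this supremum. Clearly $\ell\leq\lb_{HJ}$. Given a control on $[0,T]$, extend it by $A$ on $(T,T+1)$, and then periodically. The monodromy matrix $e^{G+AF}R_\al(T)$ has positive entries, so its Perron vector generates a Floquet solution. Its trace is at least $e_{\min}\|R_\al(T)\|_1$, where $e_{\min}>0$ is the smallest entry of $e^{G+AF}$. Therefore $e_{\min}\|R_\al(T)\|_1\leq ne^{\ell(T+1)}$, and $\lb_{HJ}\leq\ell$.
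\end{proof}

\begin{theorem}[Three sizes]\label{th:three}
Assume {\bf (H1)-(H2)} with $n=3$. Then $\lb_{HJ}\leq2\lb_P^*$. The supremum of $\lb_{HJ}/\lb_P^*$ over all positive $\tau_1,\tau_2,\beta_2,\beta_3,A$ is equal to $2$.
\end{theorem}

\begin{proof}
We first give a test for constant controls. Let $\Phi(\mu)=\mu(\mu+\tau_1)/\tau_1$. For $\al,\mu>0$ define
\[
y_3=\frac{\tau_2}{\tau_2+\mu+\al\beta_3}\,,\quad y_2=1-y_3\,,\quad I_i(\al,\mu)=\al\beta_iy_i\ \ (i=2,3)\,,\quad y_1=\frac{\mu+I_2}{\tau_1}\,.
\]
The last two components of $(G+\al F)y-\mu y$ vanish, and the first is $I_3+(1-\mu/\tau_1)I_2-\Phi(\mu)$. Hence
\begin{equation}\label{eq:test}
I_3(\al,\mu)+\Big(1-\frac\mu{\tau_1}\Big)I_2(\al,\mu)\geq\Phi(\mu)\quad\Longrightarrow\quad\lb_P(\al)\geq\mu\,.
\end{equation}

Next, let $x$ be a Floquet solution with exponent $\lb$. When $e^{-\lb t}f(t)$ is periodic we denote its mean by $\ov f$, so that $\ov{df/dt}=\lb\ov f$. Put $N=x_2+x_3$, normalized by $\ov N=1$, and $J_i=\beta_i\,\ov{\al x_i}$. Averaging the equations for $N$, $x_1$ and $x_3$ gives
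\begin{equation}\label{eq:averages}
\lb+J_2=\tau_1\ov{x_1}\,,\qquad(\lb+\tau_1)\ov{x_1}=2J_2+J_3\,,\qquad(\lb+\tau_2)\ov{x_3}+J_3=\tau_2\,.
\end{equation}
The first two identities yield
\begin{equation}\label{eq:balance}
J_3+\Big(1-\frac\lb{\tau_1}\Big)J_2=\Phi(\lb)\,.
\end{equation}
The third one, together with $J_3\leq A\beta_3\ov{x_3}$, gives $\ov{x_3}\geq\tau_2/(\tau_2+\lb+A\beta_3)$. It follows that $J_3\leq I_3(A,\lb)$ and $J_2\leq A\beta_2\ov{x_2}\leq I_2(A,\lb)$.

If $\lb\leq\tau_1$, then \eqref{eq:test} and \eqref{eq:balance} show that $\lb_P(A)\geq\lb$. If $\lb>\tau_1$, then
\begin{equation}\label{eq:I3}
\Phi(\lb)\leq J_3\leq I_3(A,\mu)<\tau_2\qquad\text{for all }\mu\in(0,\lb]\,.
\end{equation}
In particular \eqref{eq:test} gives $\lb_P(A)\geq\tau_1$, which settles the case $\lb\leq2\tau_1$.

Assume now $\lb>2\tau_1$, and put $\mu=\lb/2$ and $\kappa=(\lb/\tau_1-2)\beta_2/\beta_3>0$. We have
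\begin{equation}\label{eq:elementary}
2\mu\leq\Phi(\mu)\,,\qquad 3\Phi(\mu)\leq\Phi(\lb)\,,\qquad3\lb\leq\Phi(\lb)\leq\tau_2\,.
\end{equation}
The point is that a control cannot break many trimers without breaking some of the resulting dimers. These dimers are counted by
\[
\nu(t)=\int_{-\infty}^t\al(s)\beta_3x_3(s)\exp\Big(-\int_s^t(\tau_2+\beta_2\al)\Big)\,ds\,.
\]
The function $x_2$ is given by the same formula with the extra source $\tau_1x_1$, so $0\leq\nu\leq x_2$. Averaging the equation for $\nu$, we get
\[J_3-J_2\leq J_3-\beta_2\,\ov{\al\nu}=(\lb+\tau_2)\ov\nu\,.\]
Since $\dot N\geq-\al\beta_2N$ and $x_3\leq N$, we also have
\[
\frac d{dt}\frac{\nu^2}N\leq2\beta_3\,\al\nu-2\tau_2\frac{\nu^2}N\,.
\]
We average this inequality and use the Cauchy-Schwarz inequality $(\ov\nu)^2\leq\ov{\nu^2/N}$. This gives
\[J_2\geq\beta_2\,\ov{\al\nu}\geq\frac{\beta_2}{\beta_3}\Big(\tau_2+\frac\lb2\Big)(\ov\nu)^2\,.\]
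By \eqref{eq:balance}, $\Phi(\lb)=(J_3-J_2)-(\lb/\tau_1-2)J_2$. Therefore
\[
\Phi(\lb)\leq(\lb+\tau_2)\ov\nu-\kappa\Big(\tau_2+\frac\lb2\Big)(\ov\nu)^2\leq\frac{(\lb+\tau_2)^2}{\kappa(4\tau_2+2\lb)}\leq\frac{8\tau_2}{21\kappa}\,,
\]
where the last step uses $\lb\leq\tau_2/3$. By \eqref{eq:I3}, \eqref{eq:elementary} and continuity, there is a constant $\al_0\in(0,A]$ such that $I_3(\al_0,\mu)=2\Phi(\mu)$. At $(\al_0,\mu)$ we have $y_2/y_3=(\mu+I_3)/(\tau_2-I_3)$, and so
\[
\Big(\frac\mu{\tau_1}-1\Big)\frac{I_2}{I_3}=\frac\kappa2\,\frac{\mu+2\Phi(\mu)}{\tau_2-2\Phi(\mu)}\leq\frac{15\,\kappa\,\Phi(\mu)}{4\tau_2}\leq\frac{5\,\kappa\,\Phi(\lb)}{4\tau_2}\leq\frac{10}{21}<\frac12\,.
\]
Thus \eqref{eq:test} applies and $\lb_P(\al_0)\geq\lb/2$. With Lemma~\ref{lem:floquet}, this proves $\lb_{HJ}\leq2\lb_P^*$.

It remains to prove sharpness. For a constant control $\al>0$ and $\lb=\lb_P(\al)$, the third identity in \eqref{eq:averages} gives $J_2/J_3=\beta_2\ov{x_2}/(\beta_3\ov{x_3})\geq\beta_2\lb/(\beta_3\tau_2)$. If $\lb>\tau_1$, then \eqref{eq:balance} implies $(\lb/\tau_1-1)\lb\leq\tau_2\beta_3/\beta_2$. Hence, for every $A$,
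\begin{equation}\label{eq:perron3}
\lb_P^*\leq\tau_1+\tau_2\beta_3/\beta_2\,.
\end{equation}
Now consider the periodic control which equals $0$ during a time $T$, and then $A$ during a time $A^{-1/2}$. The semigroup $e^{sF}$ is bounded and tends to $\delta^1m^T$ as $s\to+\infty$. By Duhamel's formula, the monodromy matrix $\exp(A^{-1/2}G+A^{1/2}F)\,e^{TG}$ tends to $\delta^1m^Te^{TG}$ as $A\to+\infty$. Consequently
\[
\liminf_{A\to+\infty}\lb_{HJ}\geq\frac1T\log\la m,e^{TG}\delta^1\ra\,.
\]
The right-hand side does not depend on $F$. As $\tau_2\to+\infty$ it tends to $T^{-1}\log(3-2e^{-\tau_1T})$, which tends to $2\tau_1$ as $T\to0$. We choose successively $T$ small, $\tau_2$ large, $\beta_3/\beta_2$ small and $A$ large. By \eqref{eq:perron3}, the gain is then arbitrarily close to $2$.
\end{proof}

In these examples $\tau_2>2\tau_1$. By \cite[Proposition~2.1]{CG}, the Perron eigenvalue then has its maximum in the interior of $[0,A]$ when $A$ is large, as assumed in \cite{CG}.

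\section{Optimal control and the size of the gain}\label{sec:main}

In this section $c$ and $C$ denote positive constants which depend only on $F$ (and hence on $n$). We write $X\asymp Y$ when $cY\leq X\leq CY$.

\subsection{Notations and statement of the result}

For an integer $p\geq0$ with $2p+1\leq n$, we define the \emph{window} $W_p$ and its \emph{speed} $v_p$ by
\[
W_p=\{p+1,\dots,2p+1\}\,,\qquad v_p=\min_{p<j\leq2p}\tau_j\qquad(v_0=+\infty)\,.
\]
When a polymer of size $2p+1$ breaks, exactly one of its two pieces lies in $W_p$, whatever the rates $b_{ij}$ are. A polymer of size $2p+2$ can leave two pieces there. This second fact leads to a first candidate for the growth rate:
\[
\Lambda_0=\min(A,\sigma)\,,\qquad\text{where}\quad\sigma=\max_{p\,:\;2p+2\leq n}\ \min_{j\in W_p}\tau_j\,.
\]
The other candidates come from two disjoint windows. A \emph{pair} is a couple of integers $(p,q)$ with $p\geq 0$, $2p+1\leq q$ and $2q+1\leq n$. It is \emph{adjacent} if $q=2p+1$, that is, if no size lies between $W_p$ and $W_q$. For $\lb>0$ we set
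\[
g_{pq}(\lb)=\min\left\{\frac A\lb,\sqrt{\frac{v_p}\lb},\sqrt{\frac{v_q}\lb}\right\}\ \prod_{j=2p+1}^{q}\min\Big\{1,\frac{\tau_j}\lb\Big\}\,.
\]
Informally, the first factor counts the pieces that a polymer of $W_q$ can store in $W_p$ within a time $1/\lb$. The product measures their chance of growing back to $W_q$ within the same time.

There is a unique $\Lambda_{pq}>0$ such that $g_{pq}(\Lambda_{pq})=1$. Since $\sqrt\lb\,g_{pq}(\lb)$ is nonincreasing, we have for all $K\geq1$,
\begin{equation}\label{eq:scaling}
g_{pq}(\Lambda_{pq}/K^2)\geq K\,,\qquad\text{and}\qquad g_{pq}(\lb)\geq1/K\ \Longrightarrow\ \lb\leq K^2\Lambda_{pq}\,.
\end{equation}

\begin{theorem}[Size of the eigenvalues]\label{th:main}
Assume {\bf (H1)-(H2)}. For all $\tau$ and $A$ we have, with constants depending only on $F$,
\[
\lb_P^*\asymp\Lambda_P:=\max\Big\{\Lambda_0,\ \max_{\text{adjacent pairs}}\Lambda_{pq}\Big\}\,,\qquad
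\lb_{HJ}\asymp\Lambda_{HJ}:=\max\Big\{\Lambda_0,\ \max_{\text{all pairs}}\Lambda_{pq}\Big\}\,.
\]
A rate at least $c\,\lb_{HJ}$ is achieved either by a constant control, or by a periodic control which is constant on one half of the period and zero on the other half.
\end{theorem}

A maximum over an empty set is understood to be $0$. The first pair which is not adjacent is $(0,2)$, and it requires five sizes.

\begin{corollary}\label{cor:gain}
Assume {\bf (H1)-(H2)}.
\begin{enumerate}[(i)]
\item If $n\leq4$, then $\lb_{HJ}\leq C\lb_P^*$.
\item The bound \eqref{eq:law} holds for every $n$.
\item Let $n\geq5$ and $v,A\geq1$. If $\tau_3=\tau_4=v$ and all other rates $\tau_j$ equal $1$, then
\[\lb_P^*\asymp1\,,\qquad\lb_{HJ}\asymp\min\{v^{1/5},A^{1/3}\}\,.\]
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem \ref{th:main}}

Steps 1 and 2 give the lower bounds, by means of explicit test vectors. For the upper bounds we cut the set of sizes into blocks at the slow polymerization steps. Steps 3 and 4 estimate the content of a single block under an arbitrary control. Steps 5 and 6 show that fast growth requires a profitable cycle through two windows, and that these can be taken adjacent if the control is constant.

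Let $b=\min b_{ij}$. Replacing $(F,\al,A)$ by $(F/b,b\al,bA)$ preserves $\lb_P^*$ and $\lb_{HJ}$. By \eqref{eq:scaling}, it changes $\Lambda_0$ and $\Lambda_{pq}$ by factors bounded in terms of $b$. We therefore assume that $b_{ij}\geq1$, so that $\beta\geq1$.

For $0\leq p<n$, let $\chi^p$ be the indicator vector of the sizes $j>p$, and let $N_p=\la\chi^p,x\ra$. A polymer of size $j\leq2p+1$ leaves at most one piece larger than $p$. A polymer of size $j\geq2p+1$ leaves at least one. Considering the bond $i=p$ when $p<j\leq2p$, and the bond $i=p+1$ when $j\geq2p+2$, we find
\begin{equation}\label{eq:sign}
(F^T\chi^p)_j\in\begin{cases}[-\beta,-1]&\text{if }p<j\leq2p\,,\\ \{0\}&\text{if }j\leq p\text{ or }j=2p+1\,,\\ [1,\beta]&\text{if }j\geq2p+2\,.\end{cases}
\end{equation}

\paragraph{Step 1- Test vectors and the rate $\Lambda_0$.}
For $p<r\leq n$ and $0<\eta\leq1/(2n)$, define
\[\psi^{p,r}_j=\chi^p_j\,\big(1-\eta(r-j)_+\big)\,,\qquad\text{so that}\quad\tfrac12\chi^p\leq\psi^{p,r}\leq\chi^p\,.\]
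The vector $G^T\psi^{p,r}$ is nonnegative. Its $j$-th component equals $\eta\tau_j$ for $p<j<r$, and it is at least $\tau_p/2$ for $j=p\geq1$. The vector $\psi^{p,r}-\chi^p$ vanishes for $j\leq p$ and is bounded by $n\eta$. Hence
\begin{equation}\label{eq:perturb}
F^T\psi^{p,r}\geq F^T\chi^p-3\beta n\eta\,\chi^p\,.
\end{equation}

Choose $p$ which realizes $\sigma$, and take $r=2p+2$, $\eta=1/(6\beta n)$ and $\al=\eta\Lambda_0/(4\beta)\leq A$. By \eqref{eq:sign} and \eqref{eq:perturb}, the components of $(G+\al F)^T\psi^{p,r}$ are at least $\eta\Lambda_0-2\beta\al\geq\al/2$ on $W_p$. They are at least $\al/2$ above $W_p$, and nonnegative below. So $\lb_P(\al)\geq\al/2$, which proves
\begin{equation}\label{eq:lower0}
\lb_{HJ}\geq\lb_P^*\geq c\Lambda_0\,.
\end{equation}

\paragraph{Step 2- Controls adapted to a pair of windows.}

\begin{lemma}\label{lem:lower}
For every pair $(p,q)$, there is an on-off control with equal phases such that $\lb_F\geq c\Lambda_{pq}$. If the pair is adjacent, then also $\lb_P^*\geq c\Lambda_{pq}$.
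\end{lemma}

\begin{proof}
Put $C_1=9\beta^2n$. Let $K\geq C_1$ be a large constant, and set
\[
\mu=\frac{\Lambda_{pq}}{K^2}\,,\qquad w=\min\left\{\frac A\mu,\sqrt{\frac{v_p}\mu},\sqrt{\frac{v_q}\mu}\right\},\qquad\al_0=w\mu\leq A\,,\qquad\eta=\frac{3\beta}w\,.
\]
By \eqref{eq:scaling} we have $w\geq g_{pq}(\mu)\geq K$, so that $3\beta n\eta\leq1$. For $k\in\{p,q\}$ we write $\psi^k=\psi^{k,2k+1}$, and we claim that
\begin{equation}\label{eq:subsol}
(G+\al_0F)^T\psi^k\geq\frac{\tau_k}2\,\delta^k+\al_0\,(\chi^k-\delta^{2k+1})-C_1\mu\,\chi^k\,,
\end{equation}
where the first term is absent if $k=0$. Indeed, for $k<j\leq2k$ we have $\tau_j\geq w^2\mu$. The $j$-th component of the left-hand side is then at least $\eta w^2\mu-(\beta+1)\al_0=(2\beta-1)\al_0\geq\al_0$. For the other components we use \eqref{eq:sign}, \eqref{eq:perturb} and the identity $3\beta n\eta\al_0=C_1\mu$.

Let $T=1/\mu$, and let the control be $\al_0$ on $[0,T)$ and $0$ on $[T,2T)$. As $\chi^p-\delta^{2p+1}\geq\chi^q$, it follows from \eqref{eq:subsol} that on $[0,T]$,
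\[
\frac d{dt}\la\psi^q,x\ra\geq-2C_1\mu\la\psi^q,x\ra\,,\qquad\frac d{dt}\la\psi^p,x\ra\geq\al_0N_q-2C_1\mu\la\psi^p,x\ra\,.
\]
Hence $N_q(t)\geq\frac12e^{-2C_1}N_q(0)$ on $[0,T]$, and $N_p(T)\geq\frac12e^{-4C_1}wN_q(0)$.

On $[T,2T]$ the evolution is that of a pure birth chain with rates $\tau_j$. Starting from a size larger than $p$, the chain is beyond $q$ after a time $T$ if its holding times at $p+1,\dots,q$ are all less than $T/n$. The $j$-th of these independent events has probability
\[1-e^{-\tau_j/(n\mu)}\geq\frac1{2n}\min\{1,\tau_j/\mu\}\,,\]
and $\tau_j\geq\mu$ for $p<j\leq2p$. We obtain
\[
N_q(2T)\geq\tfrac12e^{-4C_1}(2n)^{-n}\,g_{pq}(\mu)\,N_q(0)\geq e^2N_q(0)\,,
\]
provided $K$ is large enough. This holds for every $x(0)\geq0$, so the periodic extension of the control satisfies $\lb_F\geq\mu$.

Assume now that $q=2p+1$. Put $\psi=\psi^p+\gamma\psi^q$ with $\gamma=2(C_1+1)\mu/\tau_q$. By \eqref{eq:subsol},
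\[
(G+\al_0F)^T\psi-\mu\psi\geq w\mu\,(\chi^p-\delta^q)+(C_1+1)\mu\,\delta^q-(C_1+1)\mu\,(\chi^p+\gamma\chi^q)\,.
\]
The right-hand side is nonnegative as soon as $w\geq(C_1+1)(1+\gamma)$. We have $w=g_{pq}(\mu)\max\{1,\mu/\tau_q\}$, so this condition holds when $K\geq(C_1+1)(2C_1+3)$. Then $\lb_P(\al_0)\geq\mu$.
\end{proof}

\paragraph{Step 3- Survival in a block under an arbitrary control.}
A \emph{block} is a set $B=\{p+1,\dots,r\}$ with $0\leq p<r\leq\min(2p+1,n)$. Its speed is $v=v_p$ if $B$ is the window $W_p$, and $v=0$ otherwise. Fix a control $\al:\R\to[0,A]$. For $s\leq t$, let $D(s,t)=\int_s^t\al$ be the \emph{dose} received during $[s,t]$.

Consider the system associated with the principal submatrix of $G+\al(t)F$ indexed by $B$. Let $P(s,t)$ be the $\ell^1$ operator norm of its resolvent from $s$ to $t$. The function $P$ is submultiplicative. If $y\geq0$ solves this system and $N=\sum_{j\in B}y_j$, then \eqref{eq:sign} gives
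\begin{equation}\label{eq:loss}
\dot N\leq-\al\sum_{j\in B,\ j\leq2p}y_j\,.
\end{equation}
In particular $P\leq1$. The next lemma is the source of the square roots in $g_{pq}$.

\begin{lemma}\label{lem:half}
Let $C_0=\beta+3$ and $v<+\infty$. If $D(s,t)\geq C_0+\sqrt{v(t-s)}$, then $P(s,t)\leq1/2$.
\end{lemma}

\begin{proof}
If $r\leq2p$, then $P\leq e^{-D}$ by \eqref{eq:loss}. Otherwise $B=W_p$ with $p\geq1$, and we choose $k\in\{p+1,\dots,2p\}$ with $\tau_k=v$. Suppose that some solution $y\geq0$ has $N(s)=1$ and $N(t)>1/2$. Then $N>1/2$ on $[s,t]$. Since $F_{kj}\geq1$ for $j>k$, the function $Y=y_{p+1}+\dots+y_k$ satisfies
\[
\dot Y\geq\al(N-Y)-\beta\al Y-vY\geq\frac\al2-\big((\beta+1)\al+v\big)Y\,.
\]
Let $\theta$ solve
\[\dot\theta=\frac\al2-\big((\beta+1)\al+v\big)\theta\,,\qquad\theta(s)=0\,.\]
Then $0\leq\theta\leq Y\leq1$, and \eqref{eq:loss} gives $\int_s^t\al\theta<1/2$. Multiplying the equation for $\theta$ by $\theta$ and integrating, we get $v\int_s^t\theta^2\leq\frac12\int_s^t\al\theta<1/4$. We now integrate the equation itself and use the Cauchy-Schwarz inequality:
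\[
\frac{D(s,t)}2=\theta(t)+(\beta+1)\int_s^t\al\theta+v\int_s^t\theta<1+\frac{\beta+1}2+\frac{\sqrt{v(t-s)}}2\,.
\]
This contradicts the assumption on the dose.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\lb>0$ and $w=1+\sqrt{v/\lb}\in[1,+\infty]$. Then
\begin{equation}\label{eq:kernel1}
P(s,t)\leq2^{\,1+\lb(t-s)-D(s,t)/(C_0w)}\,.
\end{equation}
If $v<+\infty$, the function $Q=\big(P-4\cdot2^{-D/(C_0+1)}\big)_+$ satisfies, for all $t_0<t$,
\begin{equation}\label{eq:kernel2}
\iint_{t_0<s<s'<t}\al(s)\al(s')\,Q(s,s')\,ds\,ds'\leq Cv\,(t-t_0)\,.
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{eq:kernel1} is trivial if $w=+\infty$. Otherwise $[s,t]$ contains $\lfloor D(s,t)/(C_0w)\rfloor$ consecutive intervals of dose $C_0w$. At most $\lb(t-s)$ of them are longer than $1/\lb$. Lemma~\ref{lem:half} applies to each of the others, and \eqref{eq:kernel1} follows.

To prove \eqref{eq:kernel2}, we cut $[t_0,t]$ into consecutive intervals $E_k=[t_k,t_{k+1}]$. Here $t_{k+1}$ is the first time $s>t_k$ at which $D(t_k,s)=C_0+\sqrt{v(s-t_k)}$, or $t$ if there is no such time before $t$. The construction stops after finitely many steps. The length $T_k$ and the dose $D_k$ of $E_k$ satisfy $D_k\leq C_0+\sqrt{vT_k}$, with equality except possibly for the last interval. By Lemma~\ref{lem:half},
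\[P(s,s')\leq2^{1-(l-k)}\qquad\text{for }s\in E_k\,,\ s'\in E_l\,,\ s<s'\,.\]

Put $S=v(T_k+\dots+T_l)$. If $S\leq1$, then $D(s,s')\leq(C_0+1)(l-k+1)$, and so $Q(s,s')=0$. If $S>1$, then $D_kD_l\leq(C_0+1)^2S$. The integral in \eqref{eq:kernel2} is thus at most
\[
(C_0+1)^2\,v\sum_iT_i\sum_{k\leq i\leq l}2^{1-(l-k)}\leq8(C_0+1)^2\,v\,(t-t_0)\,.\qedhere
\]
\end{proof}

\paragraph{Step 4- Response of a block to a source.}
We keep $\lb$ and $w$ as in Lemma~\ref{lem:kernel}. For a measurable function $f\geq0$ on $\R$ and $\omega\in[1,+\infty]$, we set
\[
\|f\|=\sup_te^{-\lb t}f(t)\,,\qquad[f]=\sup_te^{-\lb t}\int_{-\infty}^tf\,,\qquad|f|_\omega=\max\Big\{\|f\|,\frac{[\al f]}\omega\Big\}\,,
\]
with $|f|_{+\infty}=\|f\|$. If $f$ is a population, then $\|f\|$ measures its size and $[\al f]$ measures the number of fragments it emits. Note that $[f]\leq\|f\|/\lb$. The content of a block fed by a source $h\geq 0$ is bounded by
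\[\mK h(t)=\int_{-\infty}^tP(s,t)h(s)\,ds\,.\]

\begin{lemma}\label{lem:response}
\begin{enumerate}[(i)]
\item We have $|\mK h|_w\leq C[h]$.
\item Let $1\leq\omega<+\infty$ and $|f|_\omega\leq Z$. Then $\mK(\al f)=f_1+f_2$, where $f_1,f_2\geq0$ and
\[|f_1|_\omega\leq CZ\,,\qquad|f_2|_w\leq C\min\{w,\omega,A/\lb\}\,Z\,.\]
\end{enumerate}
\end{lemma}

In (ii), $f_1$ represents the fragments which merely pass through the block, and $f_2$ those which are stored in it.

\begin{proof}
We use repeatedly that, for $L>0$,
\begin{equation}\label{eq:doseint}
\int_{-\infty}^t\al(s)2^{-D(s,t)/L}\,ds\leq\frac L{\log2}\,,\qquad\int_s^{+\infty}\al(t)2^{-D(s,t)/L}\,dt\leq\frac L{\log2}\,.
\end{equation}

\noindent\emph{(i)} Since $P\leq1$, we have $\|\mK h\|\leq[h]$. If $w<+\infty$, then Fubini's theorem, \eqref{eq:kernel1} and \eqref{eq:doseint} give
\[
\int_{-\infty}^t\al\,\mK h\leq Cw\int_{-\infty}^th(s)\,2^{\lb(t-s)}\,ds\leq Cw\,[h]\sum_{i\geq0}2^{i+1}e^{\lb t-i}\leq Cw\,[h]\,e^{\lb t}\,.
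\]
In the second inequality we have split the integral according to $i\leq\lb(t-s)<i+1$.

\noindent\emph{(ii)} We have $[\al f]\leq\min\{\omega,A/\lb\}Z$. If $w\geq\min\{\omega,A/\lb\}$, we take $f_1=0$ and apply (i). Otherwise $w$ is finite, and we define
\[f_2(t)=\int_{-\infty}^tQ(s,t)\al(s)f(s)\,ds\,,\qquad f_1=\mK(\al f)-f_2\,.\]
The kernel of $f_1$ satisfies $0\leq P-Q\leq4\cdot2^{-D/(C_0+1)}$. By \eqref{eq:doseint}, $\|f_1\|\leq C\|f\|$ and $[\al f_1]\leq C[\al f]$. Hence $|f_1|_\omega\leq CZ$.

Next, $Q\leq P$ and $e^{\lb s}2^{\lb(t-s)}\leq e^{\lb t}$. So \eqref{eq:kernel1} and \eqref{eq:doseint} give $\|f_2\|\leq CwZ$. Finally we write $f(s)\leq Z\int_{-\infty}^s\lb e^{\lb t_0}dt_0$ and apply \eqref{eq:kernel2}:
\[
\int_{-\infty}^t\al f_2\leq CZv\int_{-\infty}^t\lb e^{\lb t_0}(t-t_0)\,dt_0=CZ\,\frac v\lb\,e^{\lb t}\leq CZw^2e^{\lb t}\,.
\]
Thus $|f_2|_w\leq CwZ$, as required.
\end{proof}

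\paragraph{Step 5- Decomposition of a Floquet solution.}
Let $x$ be a Floquet solution with exponent $\lb$. Since $\dot N_0\leq\beta AN_0$, we have
\begin{equation}\label{eq:trivial}
\lb\leq\beta A\,.
\end{equation}
Let $K\geq1$ be a parameter, and assume that $\lb>K\sigma$. \emph{The constants of Steps 5 and 6 do not depend on $K$.}

We call an index $j\in\{1,\dots,n-1\}$ \emph{slow} if $\tau_j\leq\lb/K$. Let $p_1<\dots<p_d$ be the slow indices, and put $p_0=0$ and $p_{d+1}=n$. By definition of $\sigma$, each window $W_p$ with $2p+2\leq n$ contains a slow index. Hence $p_{k+1}\leq2p_k+1$ for all $k$, and the sets
\[B_k=\{p_k+1,\dots,p_{k+1}\}\,,\qquad0\leq k\leq d\,,\]
are blocks. Let $w_k$ and $\mK_k$ be the corresponding objects of Steps 3 and 4. Only $w_0$ is infinite. We set
\[
u_k=\sum_{j\in B_k}x_j\,,\qquad\eps_k=\frac{\tau_{p_k}}\lb\leq\frac1K\quad(k\geq1)\,,\qquad w_{kl}=\min\Big\{w_k,w_l,\frac A\lb\Big\}\,.
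\]
Terms containing $\eps_0$ are omitted below. The block $B_k$ is fed by growth from $B_{k-1}$ and by fragmentation from the higher blocks. As $P\leq1$ and $x(t)\to0$ when $t\to-\infty$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
u_k\leq\mK_k\Big(\lb\eps_ku_{k-1}+2\beta\al\sum_{l>k}u_l\Big)\,.
\end{equation}

Define finite positive numbers $Z_d,\dots,Z_0$ successively by
\[Z_k=\eps_k\|u_{k-1}\|+\sum_{l>k}w_{kl}Z_l\,.\]
We claim that there are functions $f_{kl}\geq0$ such that
\begin{equation}\label{eq:pieces}
u_k\leq\sum_{l\geq k}f_{kl}\,,\qquad|f_{kl}|_{w_l}\leq CZ_l\,.
\end{equation}
We argue by downward induction on $k$, and insert in \eqref{eq:duhamel} the decompositions of $u_i$ for $i>k$. By Lemma~\ref{lem:response}(i), the response to $\lb\eps_ku_{k-1}$ has $|\cdot|_{w_k}$ at most $C\eps_k\|u_{k-1}\|\leq CZ_k$. We put it in $f_{kk}$. By Lemma~\ref{lem:response}(ii), the response to each $\al f_{il}$, with $k<i\leq l$, has two parts. The first has $|\cdot|_{w_l}$ at most $CZ_l$, and we put it in $f_{kl}$. The second has $|\cdot|_{w_k}$ at most $Cw_{kl}Z_l\leq CZ_k$, and we put it in $f_{kk}$. There are at most $n$ induction steps, so \eqref{eq:pieces} is proved.

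By \eqref{eq:trivial} we have $w_{kl}\geq1/\beta$, hence $Z_l\leq\beta Z_k$ for $l>k$. Then \eqref{eq:pieces} gives $\|u_k\|\leq CZ_k$. We arrive at
\begin{equation}\label{eq:Z}
Z_k\leq C\Big(\eps_kZ_{k-1}+\sum_{l>k}w_{kl}Z_l\Big)\,,\qquad0\leq k\leq d\,.
\end{equation}

\paragraph{Step 6- Extraction of a cycle.}

\begin{lemma}\label{lem:cycle}
In the setting of Step 5, there are indices $0\leq k<l\leq d$ such that
\begin{equation}\label{eq:cycle}
w_{kl}\;\eps_{k+1}\cdots\eps_l\geq c_*\,,
\end{equation}
where $c_*\in(0,1]$ depends only on $F$. If the control is a positive constant, one can take $l=k+1$.
\end{lemma}

\begin{proof}
Let $C\geq1$ be the constant in \eqref{eq:Z}, and choose $k$ which maximizes $Z_k/\big((2C)^k\eps_1\cdots\eps_k\big)$. Then $C\eps_kZ_{k-1}\leq Z_k/2$, and $Z_l\leq(2C)^{l-k}\eps_{k+1}\cdots\eps_l\,Z_k$ for $l>k$. So \eqref{eq:Z} gives
\[\frac12\leq C(2C)^n\sum_{l>k}w_{kl}\,\eps_{k+1}\cdots\eps_l\,,\]
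which implies \eqref{eq:cycle}. This argument applies to any system of the form \eqref{eq:Z} with positive coefficients and positive unknowns.

Assume now that $\al$ is a positive constant. Then $x$ is the Perron solution, and $u_k(t)=U_ke^{\lb t}$ with $U_k>0$. Put $\rho_k=\lb+\al/w_k$. Since $\log2<1$, estimate \eqref{eq:kernel1} for the block $B_k$ gives $\int_0^\infty P(0,t)e^{-\lb t}dt\leq C/\rho_k$. Hence \eqref{eq:duhamel} becomes
\[
U_k\leq C\Big(\frac{\lb\eps_k}{\rho_k}\,U_{k-1}+\sum_{l>k}\frac\al{\rho_k}\,U_l\Big)\,.
\]
The preceding argument provides $k<l$ such that
\[
\frac\al\lb\ \prod_{i=k}^l\frac\lb{\rho_i}\ \prod_{i=k+1}^l\eps_i\geq c\,.
\]
All the factors $\lb/\rho_i$ and $\eps_i$ are at most $1$. We keep only $\eps_{k+1}$ and one factor $\lb/\rho_i$, with $i=k$ or $i=k+1$. As $\al/\rho_i\leq\min\{w_i,A/\lb\}$, the two choices together give $w_{k,k+1}\,\eps_{k+1}\geq c$.
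\end{proof}

\paragraph{Step 7- Conclusion.}

\begin{proof}[Proof of Theorem \ref{th:main}]
The lower bounds are \eqref{eq:lower0} and Lemma~\ref{lem:lower}. They are achieved by controls of the announced form.

For the upper bounds, fix $K=2/c_*$, and let $\lb$ be the exponent of a Floquet solution. If $\lb\leq K\sigma$, then $\lb\leq C\Lambda_0$ by \eqref{eq:trivial}. Otherwise take $k<l$ as in Lemma~\ref{lem:cycle}. Since $\eps_i\leq1/K$, we have $w_{kl}\geq c_*K=2$. So the speeds of $B_k$ and $B_l$ are at least $\lb$. These blocks are therefore windows $W_p$ and $W_q$, with $p=p_k$ and $q=p_l\geq p_{k+1}=2p+1$. Moreover
\[w_{kl}\leq2\min\left\{\frac A\lb,\sqrt{\frac{v_p}\lb},\sqrt{\frac{v_q}\lb}\right\}.\]
The slow indices in $\{2p+1,\dots,q\}$ are $p_{k+1},\dots,p_l$. Every other index there satisfies $\min\{1,\tau_j/\lb\}\geq1/K$. Thus \eqref{eq:cycle} gives $g_{pq}(\lb)\geq c_*/(2K^n)$, and $\lb\leq C\Lambda_{pq}$ by \eqref{eq:scaling}.

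By Lemma~\ref{lem:floquet} we obtain $\lb_{HJ}\leq C\Lambda_{HJ}$. For a positive constant control we have $l=k+1$, so the pair is adjacent. Since $\lb_P(0)=0$, this proves $\lb_P^*\leq C\Lambda_P$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gain}}

\noindent\emph{(i)} For $n\leq4$ the only possible pair is $(0,1)$, which is adjacent. Hence $\Lambda_{HJ}=\Lambda_P$.

\medskip
\noindent\emph{(ii)} The equation $g_{pq}(\Lambda_{pq})=1$ implies $\Lambda_{pq}\leq\min\{A,v_p,v_q\}$. In particular $\Lambda_P\leq\min\{A,\tau_{\max}\}$, and \eqref{eq:law} is clear if $\Lambda_{HJ}=\Lambda_P$.

Otherwise $\Lambda_{HJ}=\Lambda_{pq}>\Lambda_0$ for some pair with $q>2p+1$. Then $A$, $v_p$ and $v_q$ are larger than $\Lambda_0$, so that $\Lambda_0=\sigma$. Each of the windows $W_p$ and $W_{q-1}$ contains an index $j$ with $\tau_j\leq\sigma$. As $v_p,v_q>\sigma$, these indices must be $2p+1$ and $q$. They are distinct, and therefore
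\[
1=g_{pq}(\Lambda_{HJ})\leq\min\left\{\frac A{\Lambda_{HJ}},\sqrt{\frac{\tau_{\max}}{\Lambda_{HJ}}}\right\}\Big(\frac{\Lambda_P}{\Lambda_{HJ}}\Big)^2.
\]
This means $\Lambda_{HJ}^3\leq A\Lambda_P^2$ and $\Lambda_{HJ}^5\leq\tau_{\max}\Lambda_P^4$. Theorem~\ref{th:main} then gives \eqref{eq:law}.

\medskip
\noindent\emph{(iii)} No window is contained in $\{3,4\}$, so $\sigma=\Lambda_0=1$. For a pair with $q\neq2$ we have $v_q=1$, hence $\Lambda_{pq}\leq1$. The only remaining pair is $(0,2)$, which is not adjacent. Thus $\Lambda_P=1$. For $\lb\geq1$ we have $g_{02}(\lb)=\lb^{-2}\min\{A/\lb,\sqrt{v/\lb}\}$. Hence $\Lambda_{HJ}=\Lambda_{02}=\min\{A^{1/3},v^{1/5}\}$. \qed

\section{Discussion and perspectives}\label{sec:disc}

The constant in Theorem~\ref{th:three} is independent of $F$. This uniformity is lost as soon as there are four sizes. Indeed, if a polymer of size $4$ rarely breaks in the middle, the set $\{3,4\}$ behaves almost like a window.

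\begin{proposition}\label{prop:four}
Let $n=4$ and $\tau=(1,1,v)$. Let $b_{24}=\eps\in(0,1]$, and let all other $b_{ij}$ equal $1$. Then $\lb_P^*\leq4$, while $\lb_{HJ}$ is unbounded as $\eps$, $v$ and $A$ vary.
\end{proposition}

\begin{proof}
For $\al>0$ and $\psi=(1,5,3\al,3\al)^T$ we compute
\[(G+\al F)^T\psi=\big(4,\ -5,\ 2\al(6-3\al),\ \al(2+\eps(10-3\al))\big)^T\leq4\psi\,.\]
Hence $\lb_P^*\leq4$.

Consider next the limiting case $\eps=0$. Fix $\mu>0$ and $T=1/\mu$. For $w\geq4$ take $A=w\mu$ and $v=w^2\mu$, and use the $2T$-periodic control equal to $A$ on $[0,T)$ and to $0$ on $[T,2T)$. The vector $\phi=(0,0,1-2/w,1)^T$ satisfies $(G+AF)^T\phi\geq-4\mu\phi$. So $N_2(t)\geq\frac12e^{-4}N_2(0)$ on $[0,T]$. On this interval $\dot N_0\geq2AN_2$, which gives $N_0(T)\geq e^{-4}wN_2(0)$. During the pause, a polymer ends with size at least $3$ with probability at least $1-(1+T)e^{-T}>0$. For $w$ large we thus have $N_2(2T)\geq e^2N_2(0)$, that is, $\lb_F\geq\mu$.

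For fixed $v$ and a fixed control, $\lb_F$ is continuous in $\eps$. Hence $\lb_{HJ}\geq\mu/2$ for small $\eps>0$, and $\mu$ was arbitrary.
\end{proof}

We close with three comments on the framework.

\begin{description}
\item[Lower bound on the control.] In \cite{CG} the control takes values in an interval $[a,A]$. Our upper bounds for $\lb_{HJ}$ remain true for any $a\in(0,A)$. All the estimates remain true, with the lower constants halved, when $a$ is small enough in terms of $\tau$, $F$ and $A$. Indeed $\lb_P^*$ is attained at a positive intensity, and the Floquet eigenvalue of an on-off control depends continuously on its lower value. We have not determined the size of the eigenvalues for general $a$.

\item[Optimal controls.] Theorem~\ref{th:main} shows that a constant or a two-phase control is optimal up to a factor depending on $F$. It does not identify the exact optimizer. In particular we do not know whether $v^{-1/5}\sup_A\lb_{HJ}$ has a limit for the example \eqref{eq:example}.

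\item[Many sizes.] Our constants deteriorate with $n$. We do not know whether \eqref{eq:law} holds with constants independent of $n$ when all $b_{ij}$ equal $1$ and $A$ is replaced by $(n-1)A$. Estimates uniform in $n$ would be the first step towards the continuous growth-fragmentation equation.
\end{description}

\end{document}
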